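# Isolating the Jammer: Lai–Robbins Access Counts for Clean Channels in a Partly Adversarial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver listens to $k$ of $n$ channels per slot and observes their rewards. An unknown fixed set of $k_j$ channels is controlled by a jammer who sees the past but not the current choice. The other channels are stochastic, or *clean*. We show that jamming one channel can make importance-weighted Tsallis-INF spend $\Omega(T)$ of $T$ slots on an inferior clean channel. We then give an algorithm whose logarithmic guarantee is local. Whatever the jammer does, a clean channel whose mean $\mu$ is below the $k$-th best clean mean $\mu^\circ$ is accessed at most $(1+o(1))\ln T/\mathrm{kl}(\mu,\mu^\circ)$ times in expectation. For Bernoulli channels this is optimal even without a jammer.

The same algorithm has pseudo-regret $O(\sqrt{knT\ln T})$ in every environment. If there is a unique best set of $k$ clean channels, its pseudo-regret is $O(\sqrt{k_j\min\{k,k_j\}T\ln T})$ plus logarithmic gap terms, and the first term is tight up to $\sqrt{\ln T}$. For any family of strategies with an $\alpha$-approximation oracle, it keeps the worst-case bound for $\alpha$-regret. It also spends only $O(\ln T)$ expected slots on strategies that no jamming could make $\alpha$-optimal. It runs in expected polynomial time and does not know the horizon, the gaps or the jammed set.

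**Index Terms:** online learning, jamming, combinatorial semi-bandits, best of both worlds.

## I. Introduction

A wireless receiver seldom knows which channels are good, or which are under attack. Bandit theory covers two extreme cases. If every channel is stochastic, an inferior channel need only be tried a logarithmic number of times, and the best constant is known [2], [3]. If every channel is adversarial, the optimal regret grows like $\sqrt T$ [4]. Best-of-both-worlds algorithms attain both orders of growth without being told which case holds.

Real interference usually occupies part of the band. For this reason Zhou and Jiang [1] proposed a *mixed* regime, in which $k_j$ channels are jammed and the rest are stochastic. Their aim was to pay the adversarial rate only on the former and the logarithmic rate on the latter. They state a bound of order $k_j\sqrt{Tn\ln n}+(n-k_j)k\ln^3T/\Delta$, plus a gap-dependent constant, by adding their bounds for the two pure regimes. Their stochastic bound assumes that all channels are stochastic, so this step needs a new argument.

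There are two obstacles. On the one hand, a jammed channel can attract the receiver for a long time. Estimates of the clean channels then become noisy, and a poor one may take over when the attack begins. On the other hand, the usual analysis limits poor accesses by comparing an upper bound on regret with a lower bound. In the mixed regime the receiver may beat every fixed strategy by a linear margin, and the comparison says nothing.

We show that the effect of jamming can nevertheless be confined, down to the leading constant. Each channel is given a price and runs its own betting game against that price. All probabilistic estimates concern one channel and hold however the other channels move its price. The contributions are the following.

*1)* When any $k$ channels may be chosen, every clean channel that is worse than $k$ other clean channels obeys the Lai–Robbins access bound, uniformly over all jammers (Theorem 3). For importance-weighted Tsallis-INF the same count can be linear (Theorem 7).

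*2)* In that model we determine the square-root term of the mixed-regime regret up to $\sqrt{\ln T}$, provided the best $k$ clean channels are unique. It does not depend on $n$ (Theorems 4 and 6).

*3)* Logarithmic isolation extends to every family of strategies and to approximation oracles (Theorem 5). In particular, one oracle-based algorithm has square-root adversarial and logarithmic stochastic $\alpha$-regret (Theorems 1 and 2). This covers scheduling on conflict graphs, where exact optimization is NP-hard.

Section II reviews earlier work and Section III sets up the problem. Section IV describes the algorithm. Section V states the results, Section VI proves them, and Section VII treats computation. Section VIII concludes.

## II. Related Works

Simultaneous stochastic and adversarial guarantees began with Bubeck and Slivkins [5]. Their algorithm, like that of Auer and Chiang [7], tests the data and leaves the stochastic mode when a test fails. We also use a test, but its failure changes the mode of one channel only. The algorithm of [1] builds on EXP3++ [6].

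Optimal orders were reached by Tsallis-INF [8] through the self-bounding argument, which also appears in [9]. Semi-bandit versions include [10], [11] and the recent efficient algorithms [12], [13]. Their logarithmic bounds rest on a gap condition for the whole system. Corruption models [14], [8] limit the total perturbation, and recent work pursues the exact constant for corrupted Gaussian bandits [15]. A single persistently jammed channel can already require a linear corruption budget.

The closest model to ours is the semi-adversarial one of Bilodeau, Negrea and Roy [16]. There the square-root term depends only on the number of experts that can be optimal. Their learner has full information and need not explore. With approximation oracles, stochastic guarantees [18] and adversarial guarantees [19] were obtained by different algorithms. We know of no published algorithm with both, or with the isolation property of Theorem 3 together with square-root adversarial regret.

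Several of our tools are borrowed. The bets are Kelly bets [20]. Their growth rate underlies optimal stochastic bandit algorithms [21], [22], and betting yields parameter-free online learning [23]. Multiplicative bandit updates without importance weights appear in [24]. The Lipschitz test functions below are modelled on weak calibration [25]. The proof of Theorem 5 uses the reverse amortization of Wang and Chen [18].

## III. Problem Formulation

### A. System Model

There are $n$ channels and a nonempty family $\mathcal S$ of *strategies*, each a set of at most $k\le n$ channels. For a vector $v$ write $v(I)=\sum_{f\in I}v(f)$. Given $v\in[0,1]^n$, an oracle returns $I\in\mathcal S$ with $v(I)\ge\alpha\max_{u\in\mathcal S}v(u)$, where $\alpha\in(0,1]$. In the *standard model*, which is that of [1], $\mathcal S$ consists of all $k$-subsets and $\alpha=1$.

In slot $t$ the environment chooses rewards $g_t\in[0,1]^n$. The receiver chooses $I_t\in\mathcal S$ and observes $g_t(f)$ for $f\in I_t$. Let $\mathcal F_{t-1}$ be the entire past. The rewards may depend on $\mathcal F_{t-1}$ and may be correlated across channels. Given $\mathcal F_{t-1}$, they are independent of the receiver's random draw in slot $t$. Put $\bar g_t(f)=\mathbb E[g_t(f)\mid\mathcal F_{t-1}]$.

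### B. Performance Measures

Let $a_t(f)=\mathbf 1\{f\in I_t\}$. For a horizon $T\ge2$, unknown to the receiver, define $L=\ln(T+1)$ and

$$N_f=\mathbb E\sum_{t=1}^Ta_t(f),\qquad R(T)=\max_{u\in\mathcal S}\mathbb E\sum_{t=1}^T\big(\alpha g_t(u)-g_t(I_t)\big).$$

We call $R(T)$ the regret. It is a pseudo-regret, evaluated on the rewards actually generated. Against adaptive adversaries, moving the maximum inside the expectation would make square-root regret incompatible with $O(\ln T)$ stochastic regret [7]. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

### C. The Four Regimes

Fix a set $J$ of $k_j$ *jammed* channels, whose rewards are unrestricted. Each $f\notin J$ is *clean*, meaning that $\bar g_t(f)=\mu_f$ for all $t$.

*1) Adversarial regime:* every channel is in $J$.

*2) Stochastic regime:* $J$ is empty.

*3) Mixed regime:* $J$ is arbitrary.

*4) Contaminated regime:* no channel need be clean, but there are reference means $\mu_f$ with $\mathbb E\sum_{t\le T}\sum_f|\bar g_t(f)-\mu_f|\le C$.

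In the first three regimes let $V=\{v\in[0,1]^n:v(f)=\mu_f\text{ for }f\notin J\}$, and set

$$\Gamma(I)=\min_{v\in V}\Big(\alpha\max_{u\in\mathcal S}v(u)-v(I)\Big).$$

A strategy is *dominated* if $\Gamma(I)>0$, that is, if no values on the jammed channels make it $\alpha$-optimal. Let $\Gamma_f$ be the least $\Gamma(I)$ over dominated $I\ni f$, or $\infty$ if there is none.

## IV. The PriceBet Algorithm

The algorithm assigns prices $\lambda_t\in[0,1]^n$ and plays a strategy that is $\alpha$-optimal for them. Regret then has two sources. A channel may be skipped although its reward exceeds its price, or accessed although its reward falls short of it. Each channel controls both through *gamblers*, who bet that its reward will be low.

**Gamblers.** Every channel has levels $\ell=1,2,\dots$ of gamblers. Level $\ell$ consists of:

- a *tester* $(m,\theta)$ for each pair of multiples of $2^{-\ell}$ with $0<m<\theta<1$, with betting fraction $\varepsilon=(\theta-m)/(\theta(1-\theta))$;
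- one *guard*, with $\theta=0$ and $\varepsilon=2^{-\ell}$.

Each gambler of level $\ell$ starts with wealth $8^{-\ell}$. A level has at most $4^\ell/2$ gamblers, so a channel's total endowment is at most $1/2$. At price $p$, a gambler with wealth $w$ stakes $r(p)\varepsilon w$, where

$$r(p)=\min\{1,\,2^\ell(p-\theta)_+\}.$$

**Lotteries.** Let $B_f(p)$ be the total stake of the active gamblers of channel $f$ in slot $t$. A distribution of pairs $(\lambda,I)\in[0,1]^n\times\mathcal S$ is *balanced* if the following hold, with $a(f)=\mathbf 1\{f\in I\}$.

- **(B1)** $\lambda(I)\ge\alpha\max_{u\in\mathcal S}\lambda(u)$ always.
- **(B2)** $\mathbb E[a(f)B_f(\lambda(f))]\le1$ for every $f$.
- **(B3)** For every $f$ and every 1-Lipschitz $\phi:[0,1]\to[-1,1]$ with $\phi(1)\le0$,

$$\mathbb E[(1-a(f))\phi(\lambda(f))]\le\mathbb E[a(f)B_f(\lambda(f))\phi(\lambda(f))]+t^{-2}.$$

Informally, a channel carrying stake $B$ is accessed with odds $1:B$. Section VII constructs a balanced lottery from any oracle.

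In the standard model one common price suffices. The functions $x_f(p)=1/(1+B_f(p))$ are continuous and equal 1 at $p=0$. If $\sum_fx_f(1)\le k$, choose $p$ with $\sum_fx_f(p)=k$. Otherwise choose $p=1$. Give every channel the price $p$, and draw a $k$-set by systematic sampling with marginals $q_f=kx_f(p)/\sum_ix_i(p)$. Then $q_fB_f(p)\le1-q_f$, with equality unless $p=1$. This gives (B1)–(B3).

> **Algorithm 1: PriceBet.** For $t=1,2,\dots$:
>
> 1. If $t=2^\ell$ with $\ell\ge1$, open level $\ell$ on every channel.
> 2. For each $f$, let $M$ count the earlier accesses made while $f$ was trusted, and let $D$ be the sum of $\lambda_s(f)-g_s(f)$ over them. Call $f$ *trusted* if $D\le45\sqrt{M\ln t}$, and *suspect* otherwise. Among opened gamblers, the testers are active on trusted channels and the guards on suspect channels.
> 3. Draw $(\lambda_t,I_t)$ from a balanced lottery and listen to $I_t$.
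> 4. For each $f\in I_t$, put $p=\lambda_t(f)$ and $g=g_t(f)$. Multiply the wealth of each active tester by $1+r(p)\varepsilon(\theta-g)$, and that of each active guard by $1+r(p)\varepsilon(p-g)$.

These factors are at least $m/\theta$ and $1/2$ respectively, so wealth stays positive.

A tester settles at its own threshold $\theta$, whatever the price. A jammer who drives prices up therefore cannot enrich, in expectation, a tester whose threshold is below a clean channel's mean. Only those testers bet when the price falls below that mean, so the channel returns to use promptly.

## V. Performance Results in Different Regimes

All upper bounds concern Algorithm 1 and hold for every $T\ge2$.

### A. Adversarial Regime

**Theorem 1.** For every $\mathcal S$, oracle and environment,

$$R(T)\le47\sqrt{knTL}+3k.$$

For $\alpha=1$ this is a factor $\sqrt L$ above the minimax order [4], which is attained in [10].

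### B. Stochastic Regime

**Theorem 2.** If $J$ is empty, then for every $\mathcal S$ and oracle,

$$R(T)\le312\sum_f\frac{kL}{\Gamma_f}+6n.$$

The optimal strategy need not be unique. The order is that of algorithms built for the stochastic regime alone [17], [18].

### C. Mixed Adversarial and Stochastic Regime

In the standard model, suppose there are at least $k$ clean channels, and let $\mu^\circ$ be the $k$-th largest clean mean. The main result is the following.

**Theorem 3 (isolation).** In the standard model, let $f$ be clean with $\mu_f<\mu^\circ$. For every jammer and every $0<\gamma<(\mu^\circ-\mu_f)/4$,

$$N_f\le\frac{L+3\ln(2/\gamma)}{\mathrm{kl}(\mu_f+\gamma,\ \mu^\circ-3\gamma)}+\frac{3k+2}{\gamma}.$$

Hence $\limsup_{T\to\infty}\sup_{\text{jammers}}N_f/\ln T\le1/\mathrm{kl}(\mu_f,\mu^\circ)$.

The bound involves neither $n$ nor $k_j$.

For the regret, let $\bar\mu_f$ be constants with $\bar g_t(f)\le\bar\mu_f$ for all $t$. Take $\bar\mu_f=\mu_f$ on clean channels. On jammed channels $\bar\mu_f=1$ is always valid. Put

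$$\mathcal D=\{f:\bar\mu_f<\mu^\circ\},\qquad\Delta_f=\mu^\circ-\bar\mu_f,\qquad\kappa=n-k-|\mathcal D|.$$

**Theorem 4.** In the standard model with at least $k$ clean channels,

$$R(T)\le47\sqrt{\kappa\min\{k,\kappa\}\,TL}+47^2\sum_{f\in\mathcal D}\frac L{\Delta_f}+6k.$$

If the best set of $k$ clean channels is unique, then $\kappa\le k_j$.

In particular, a jammer who can only lower rewards adds nothing to $\kappa$ by attacking a channel whose natural mean is below $\mu^\circ$.

**Theorem 5.** For every $\mathcal S$, oracle, jammed set and jammer,

$$Q(T):=\mathbb E\sum_{t=1}^T\Gamma(I_t)_+\le312\sum_{f\notin J}\frac{kL}{\Gamma_f}+6n.$$

If $n_0$ channels belong to at least one undominated strategy, then

$$R(T)\le47\sqrt{kn_0TL}+O\Big(n+\sum_f\frac{kL}{\Gamma_f}\Big).$$

Dividing the first bound by the least positive $\Gamma(I)$ shows that dominated strategies occupy $O(\ln T)$ slots in expectation.

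The next theorem shows how far Theorems 3 and 4 are sharp.

**Theorem 6.** Consider the standard model with $n\ge k+k_j$.

(a) Let the clean channels be independent Bernoulli with distinct means in $(0,1)$. Suppose an algorithm has regret $o(T^c)$ for every $c>0$ on every independent Bernoulli instance. Then, for some jammer, every clean $f$ with $\mu_f<\mu^\circ$ has $\liminf N_f/\ln T\ge1/\mathrm{kl}(\mu_f,\mu^\circ)$.

(b) Let $k$ clean channels pay $1/2$ and the other clean channels pay 0. If $k_j\ge1$ and $T\ge11k_j$, every algorithm has regret at least $\frac1{10}\sqrt{k_j\min\{k,k_j\}T}$ against some oblivious jammer. This holds even if it knows $J$.

Isolation does not follow from being optimal in both pure regimes. Recall importance-weighted Tsallis-INF [8]. It keeps cumulative loss estimates $\Lambda_t(f)$, starting at zero, and plays $f$ with probability $p_t(f)=t/(\Lambda_{t-1}(f)-z_t)^2$. Here $z_t<\min_f\Lambda_{t-1}(f)$ normalizes the probabilities. It then adds $(1-g_t(f))/p_t(f)$ to the estimate of the channel played.

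**Theorem 7.** Let $n=3$, $k=1$, and let $T$ be a multiple of 40. Channels 2 and 3 always pay $3/4$ and $1/2$. Channel 1 pays 1 until slot $T/10$ and 0 afterwards. Then importance-weighted Tsallis-INF has $N_3=\Omega(T)$.

On this instance Theorem 3 gives $N_3=O(\ln T)$ for PriceBet.

### D. Contaminated Stochastic Regime

**Theorem 8.** In the standard model, suppose the reference means have a unique best $k$-set $u^*$. Put $\Delta_f=\min_{i\in u^*}\mu_i-\mu_f$ and $H=\sum_{f\notin u^*}L/\Delta_f$. Then

$$R(T)\le47^2H+188\sqrt{HC}+6k.$$

## VI. Proofs of the Results in Different Regimes

### A. One-Channel Lemmas

Fix a channel and omit it from the notation. Let $B_t$ be its stake function in slot $t$. All quantities are bounded on a finite horizon. A bet gains at most 1 per unit staked, so (B2) gives

$$\mathbb E[\text{total wealth after }t\text{ slots}]\le t+\tfrac12.\tag{1}$$

**Lemma 9.** Every channel, jammed or clean, satisfies

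$$\text{(a)}\quad\mathbb E\sum_{t\le T}(1-a_t)(g_t-\lambda_t)\le3,\qquad\text{(b)}\quad\mathbb E\sum_{t\le T}a_t(\lambda_t-g_t)\le47\sqrt{NL}.$$

*Proof.* (a) A tester stakes only if $\theta<\lambda_t$. The gamblers therefore lose at least $a_tB_t(\lambda_t)(g_t-\lambda_t)$ in slot $t$. Condition on $\mathcal F_{t-1}$ and apply (B3) with $\phi(p)=\bar g_t-p$. Their expected loss is at least $\mathbb E[(1-a_t)(g_t-\lambda_t)]-t^{-2}$. Their total net loss cannot exceed the endowment, so the sum is at most $1/2+\pi^2/6$.

(b) Let $M_1$ and $M_2$ be the expected numbers of trusted and suspect accesses. The test was passed just before the last trusted access, and that access adds at most 1. By Jensen's inequality, trusted accesses contribute at most $46\sqrt{M_1L}$.

If $M_2<16L$, suspect accesses contribute at most $M_2\le4\sqrt{M_2L}$. Otherwise choose $\ell\ge1$ with

$$\tfrac14\sqrt{M_2/L}<2^\ell\le\tfrac12\sqrt{M_2/L},$$

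and consider the guard of level $\ell$. It has $\varepsilon=2^{-\ell}$ and $(1-r(p))p\le\varepsilon/4$ for all $p$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each suspect access from slot $2^\ell$ onwards satisfies

$$\lambda_t-g_t\le r(\lambda_t)(\lambda_t-g_t)+\frac\varepsilon4\le\frac1\varepsilon\ln\big(1+r(\lambda_t)\varepsilon(\lambda_t-g_t)\big)+\frac{5\varepsilon}4.$$

The logarithms sum to $\ln(8^\ell w)$, where $w$ is the guard's final wealth. By (1), Jensen's inequality and $2^\ell\le T$, this has expectation at most $4L$. Earlier slots contribute at most $2^\ell$. The suspect total is thus at most

$$5L\,2^\ell+\tfrac54M_22^{-\ell}\le7.5\sqrt{M_2L}.$$

Cauchy–Schwarz and $46^2+7.5^2<47^2$ complete the proof. ∎

**Lemma 10.** Take a tester $(m,\theta)$, a number $r\in[0,1]$, and a random $g\in[0,1]$ with mean $\mu\le m$. Put $Z_r=1+r\varepsilon(\theta-g)$. Then

$$\mathbb E\ln Z_r\ge r\,\mathrm{kl}(m,\theta),\qquad\mathbb EZ_r^{-1/2}\le1-r+re^{-(\theta-m)^2/2}.$$

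*Proof.* As $Z_r=1-r+rZ_1$, concavity and convexity reduce the claims to $r=1$. The variable $Z_1$ is affine and decreasing in $g$. It equals $(1-m)/(1-\theta)$ at $g=0$ and $m/\theta$ at $g=1$. For both claims the worst case is therefore a Bernoulli variable of mean $m$. It gives $\mathbb E\ln Z_1=\mathrm{kl}(m,\theta)$ and

$$\mathbb EZ_1^{-1/2}=\sqrt{m\theta}+\sqrt{(1-m)(1-\theta)}\le\sqrt{1-(\theta-m)^2}\le e^{-(\theta-m)^2/2}.$$

For the first inequality write $m=\sin^2x$ and $\theta=\sin^2y$ with $0<x<y<\pi/2$. The left side is $\cos(y-x)$, and $\theta-m=\sin(y-x)\sin(y+x)\le\sin(y-x)$. ∎

For the rest of this subsection the channel is clean with mean $\mu$. Given $0<\delta\le1-\mu$, choose $\ell$ with

$$3\cdot2^{-\ell}\le\delta<6\cdot2^{-\ell}.$$

The *probe* of this level is the tester with $m\in(\mu,\mu+2^{-\ell}]$ and $\theta=m+2^{-\ell}$. We have $\theta+2^{-\ell}\le\mu+\delta\le1$. So the probe exists, and it has $r(p)=1$ whenever $p\ge\mu+\delta$.

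**Lemma 11.** A clean channel is suspect in at most $0.01$ slots in expectation.

*Proof.* Since $D\le M<t$, the test cannot fail for $t\le45^2$. Fix $t>45^2$.

For each probe of level $\ell$ with $2^\ell\le t$, let $w_\ell$ be its wealth at the start of slot $t$. Let $K_\ell$ count the bets it has settled with $r=1$. By Lemma 10,

$$Y_\ell=(8^\ell w_\ell)^{-1/2}\exp(4^{-\ell}K_\ell/2)$$

is the current value of a nonnegative supermartingale started at 1. Each of the following events fails with probability at most $t^{-2}$:

- (i) the total wealth is at most $t^3$;
- (ii) $Y_\ell\le2^\ell t^2$ for all these probes;
- (iii) the sum of $\mu-g_s$ over the $M$ trusted accesses is at most $\sqrt{1.5M\ln t}$.

For (i) and (ii) use Markov's inequality and a union bound over $\ell$. For (iii), Hoeffding's supermartingale bounds the failure probability by $t^{-3}$ for each possible value of $M$.

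Assume all three events. Then

$$4^{-\ell}K_\ell=\ln(8^\ell w_\ell)+2\ln Y_\ell\le12\ln t.$$

So the number of trusted accesses at price at least $\mu+\delta$ is at most

$$2^\ell+12\cdot4^\ell\ln t\le468\ln t/\delta^2.$$

The final bound is trivial if $2^\ell>t$ or $\delta>1-\mu$. Hence the sum of $(\lambda_s-\mu)_+$ over trusted accesses is at most

$$\int_0^\infty\min\{M,\,468\ln t/\delta^2\}\,d\delta=2\sqrt{468M\ln t}.$$

As $2\sqrt{468}+\sqrt{1.5}<45$, the test is passed. Finally, $\sum_{t>45^2}3t^{-2}<0.01$. ∎

**Lemma 12.** For a clean channel, let $K(p)$ be the expected number of accesses up to slot $T$ at price at least $p$.

(a) $\mathbb E\sum_{t\le T}(1-a_t)(\mu-\lambda_t)_+\le3$.

(b) If a tester of level $\ell$ has $m\ge\mu$ and $\theta+2^{-\ell}\le p$, then

$$K(p)\le2^\ell+\frac{L+3\ell\ln2}{\mathrm{kl}(m,\theta)}.$$

(c) $K(\mu+\delta)\le78L/\delta^2$ for every $\delta>0$.

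*Proof.* (a) Consider only the testers with $\theta\le\mu$. Each loses $\mu-\theta\ge0$ per unit staked, in expectation. In a trusted slot with $\lambda_t<\mu$, every gambler who stakes belongs to this group and has $\mu-\theta\ge\mu-\lambda_t$. In any trusted slot, the group's conditional expected loss is therefore at least

$$\mathbb E[a_tB_t(\lambda_t)(\mu-\lambda_t)_+\mid\mathcal F_{t-1}]\ge\mathbb E[(1-a_t)(\mu-\lambda_t)_+\mid\mathcal F_{t-1}]-t^{-2},$$

by (B3). The group does not bet in suspect slots. With Lemma 11, the sum is at most $1/2+\pi^2/6+0.01$.

(b) The claim is trivial if $2^\ell>T$. Otherwise let $K'$ count the tester's bets with $r=1$, and let $w$ be its final wealth. Lemma 10 and (1) give

$$\mathrm{kl}(m,\theta)\,\mathbb EK'\le\mathbb E\ln(8^\ell w)\le L+3\ell\ln2.$$

Every other access at price at least $p$ occurs in a suspect slot or in the first $2^\ell-1$ slots.

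(c) We may assume $\delta\le1-\mu$. Apply (b) to the probe, for which Pinsker's inequality gives $\mathrm{kl}(m,\theta)\ge2\cdot4^{-\ell}$. If $2^\ell\le T$, this yields $2^\ell+2\cdot4^\ell L\le78L/\delta^2$. Otherwise $K\le T<6/\delta$. ∎

### B. The Adversarial Regime

*Proof of Theorem 1.* Fix $u\in\mathcal S$ and let $u_f=\mathbf 1\{f\in u\}$. By (B1), omitting the slot index,

$$\begin{aligned}\alpha g(u)-g(I)&\le\sum_f(\alpha u_f-a(f))(g(f)-\lambda(f))\\&=\alpha\sum_{f\in u}(1-a(f))(g(f)-\lambda(f))+\sum_f(1-\alpha u_f)\,a(f)(\lambda(f)-g(f)).\end{aligned}$$

Lemma 9 now gives

$$\mathbb E\sum_{t\le T}(\alpha g_t(u)-g_t(I_t))\le3k+47\sum_f(1-\alpha u_f)\sqrt{N_fL}.\tag{2}$$

Use $\sum_fN_f\le kT$ and Cauchy–Schwarz. ∎

For $\alpha=1$, only channels outside $u$ appear in the last sum of (2).

### C. The Stochastic Regime

*Proof of Theorem 2.* Here $V=\{\mu\}$, so $R(T)=\mathbb E\sum_t\Gamma(I_t)\le Q(T)$. Apply Theorem 5, which is proved below. ∎

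### D. The Mixed Regime

In the standard model, fix a set $U$ of $k$ clean channels with means at least $\mu^\circ$. Both $U$ and $I_t$ have $k$ elements, so there is a bijection $f\mapsto i(f)$ from $I_t\setminus U$ to $U\setminus I_t$. By (B1), $\lambda_t(i(f))\le\lambda_t(f)$. Hence $(\mu^\circ-\lambda_t(f))_+\le(\mu_{i(f)}-\lambda_t(i(f)))_+$. Summing Lemma 12(a) over $U$ gives

$$\mathbb E\sum_{t\le T}\sum_{f\notin U}a_t(f)(\mu^\circ-\lambda_t(f))_+\le3k.\tag{3}$$

*Proof of Theorem 3.* By (3), channel $f$ is accessed at a price below $p=\mu^\circ-\gamma$ at most $3k/\gamma$ times in expectation.

Choose $\ell$ with $\gamma/2<2^{-\ell}\le\gamma$. Among multiples of $2^{-\ell}$, let $m$ be the smallest above $\mu_f$, and let $\theta$ be the largest not exceeding $p-2^{-\ell}$. Then

$$\mu_f<m\le\mu_f+\gamma<\mu^\circ-3\gamma<\theta<1.$$

Thus $\mathrm{kl}(m,\theta)\ge\mathrm{kl}(\mu_f+\gamma,\mu^\circ-3\gamma)$. Lemma 12(b), with $2^\ell<2/\gamma$, bounds the remaining accesses as claimed. For the limit, let $T\to\infty$ and then $\gamma\to0$. ∎

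*Proof of Theorem 4.* Put $X=\sum_{f\in\mathcal D}\Delta_fN_f$ and $H=\sum_{f\in\mathcal D}L/\Delta_f$. By Cauchy–Schwarz, $\sum_{f\in\mathcal D}\sqrt{N_fL}\le\sqrt{HX}$. For $f\in\mathcal D$ we have

$$\Delta_f\le(\mu^\circ-\lambda_t(f))+(\lambda_t(f)-\bar g_t(f)).$$

Sum over accesses and use (3) and Lemma 9(b):

$$X\le3k+47\sqrt{HX}\le3k+\tfrac12X+\tfrac1247^2H.$$

It follows that $X\le47^2H+6k$ and $47\sqrt{HX}\le47^2H+3k$.

A best fixed set $u$ avoids $\mathcal D$, because each member of $U$ has a larger expected total reward than each member of $\mathcal D$. Exactly $\kappa$ channels therefore lie outside $u\cup\mathcal D$. Together they receive at most $\min\{k,\kappa\}T$ accesses. Apply (2) and Cauchy–Schwarz.

If $U$ is the unique best clean set, all other clean channels are in $\mathcal D$, so $\kappa\le k_j$. ∎

*Proof of Theorem 5.* Let $v\in V$ agree with $\lambda_t$ on $J$, and let $u$ maximize $v(u)$. The jammed channels cancel, and (B1) gives

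$$\Gamma(I_t)\le\alpha v(u)-v(I_t)\le\sum_{f\notin J}(\alpha u_f-a_t(f))(\mu_f-\lambda_t(f))\le P_t+\sum_{f\in I_t\setminus J}(\lambda_t(f)-\mu_f)_+,$$

where $P_t=\sum_{f\notin J}(1-a_t(f))(\mu_f-\lambda_t(f))_+$.

Suppose $I_t$ is dominated. Double this inequality and subtract $\Gamma(I_t)$. The last sum has at most $k$ terms, and $\Gamma(I_t)\ge\Gamma_f$ for each of them. Therefore

$$\Gamma(I_t)_+\le2P_t+2\sum_{f\in I_t\setminus J}\Big(\lambda_t(f)-\mu_f-\frac{\Gamma_f}{2k}\Big)_+.$$

This also holds trivially if $I_t$ is undominated. Lemma 12(a) gives $\mathbb E\sum_tP_t\le3n$. By Lemma 12(c), channel $f$ contributes at most

$$2\int_{\Gamma_f/(2k)}^\infty\frac{78L}{\delta^2}\,d\delta=\frac{312kL}{\Gamma_f}$$

over all slots. This proves the first claim.

Discard channels that belong to no strategy. Let $\mathcal E$ consist of the remaining channels that belong only to dominated strategies. Then $\sum_{f\in\mathcal E}\Gamma_fN_f\le kQ(T)$, so

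$$\sum_{f\in\mathcal E}\sqrt{N_fL}\le\Big(Q(T)\sum_{f\in\mathcal E}\frac{kL}{\Gamma_f}\Big)^{1/2}.$$

Over the other $n_0$ channels the same sum is at most $\sqrt{kn_0TL}$. Substitute both bounds in (2). ∎

*Proof of Theorem 6.* (a) Let the jammer make its channels independent Bernoulli, with distinct positive means below all clean means. The $k$-th largest mean overall is then $\mu^\circ$. The claim is the lower bound of Anantharam, Varaiya and Walrand [3] for this instance.

(b) Put $s=\min\{k,k_j\}$, $\rho=s/(4k_j)\le1/4$ and $\eta=(6\rho T)^{-1/2}\le1/4$. Before play, make each jammed channel *good* independently with probability $\rho$. Good channels are Bernoulli with mean $1/2+\eta$. The other jammed channels are Bernoulli with mean $1/2-\eta$.

Let $G$ be the number of good channels. From $\min\{k,G\}\ge G-G(G-1)/(2k)$ we get $\mathbb E\min\{k,G\}\ge\frac78\cdot\frac s4$. On average, the best set thus earns at least $kT/2+\frac78\cdot\frac s4\eta T$.

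For one jammed channel, let $x_1$ and $x_0$ be its expected access counts given that it is good and not good. We have $\mathrm{kl}(\frac12-\eta,\frac12+\eta)\le9\eta^2$. The chain rule and Pinsker's inequality give $x_1\le x_0+T\eta\sqrt{4.5x_0}$. This channel's contribution to the algorithm's reward above $kT/2$ is

$$\eta(\rho x_1-(1-\rho)x_0)\le\eta\big(\rho T\eta\sqrt{4.5x_0}-x_0/2\big)\le2.25\,\eta^3\rho^2T^2=\tfrac38\rho\eta T.$$

Sum over $J$ and subtract. The average regret is at least $s\eta T/8\ge\frac1{10}\sqrt{sk_jT}$, so some fixed choice of good channels attains this. ∎

*Proof of Theorem 7.* Put $G_t(f)=\Lambda_{t-1}(f)-\min_i\Lambda_{t-1}(i)$. The leading channel has probability between $1/3$ and 1, so

$$\frac t{(G_t(f)+\sqrt{3t})^2}\le p_t(f)\le\frac t{G_t(f)^2}.$$

Until slot $T/10$ the minimum estimate is zero. Generate the choices from independent uniform variables $\xi_t$: play channel 2 if $\xi_t<p_t(2)$, and channel 3 if $\xi_t>1-p_t(3)$. Let $c=10^{-3}$ and let $T$ be large.

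For $T/40<t\le T/20$, while $\Lambda_{t-1}(2)<cT$, we have $p_t(2)\ge1/(160c^2T)$. The increments of $\Lambda(2)$ then have conditional mean $1/4$ and variance at most $10c^2T$. Chebyshev's inequality for the stopped martingale gives

$$\Pr[\Lambda_{T/20}(2)<cT]\le\frac{c^2/4}{(1/160-c)^2}<0.01.$$

Call a slot in $(T/20,T/10]$ *lucky* if $\xi_t<1/(20T)$. While $\Lambda(2)<0.8T$, every lucky slot plays channel 2. Once $\Lambda(2)\ge cT$, each such play adds at least $2.5c^2T$. The number of lucky slots converges in law to a Poisson variable of mean $1/400$. It therefore exceeds $1/c^2$ with probability bounded away from zero.

Condition on the set of lucky slots, which is independent of the first $T/20$ slots. Channel 3 is never played in a lucky slot, since $p_t(1)\ge1/3$ there. In other slots the conditioning increases its probability by a factor of at most $(1-1/(20T))^{-1}$. The conditional mean of $\Lambda_T(3)$ is thus at most $0.501T$. By Markov's inequality it exceeds $0.7T$ with probability at most $0.72$. Hence the event

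$$E=\{\Lambda_{T/10}(2)\ge0.8T,\ \Lambda_T(3)\le0.7T\}$$

has probability bounded away from zero.

Call an access *stray* if the channel played has $G_t(f)\ge T/10$. The expected number of stray accesses is at most 200, so with probability $1-o(1)$ there are fewer than $T/20$. On $E$, after slot $T/10$, every access to channel 2 is stray. Each access to channel 1 then raises its estimate by at least 1, so all but the first $0.8T$ of these are stray. On $E$ with few stray accesses, channel 3 receives at least $0.9T-0.8T-T/20=T/20$ accesses. ∎

### E. The Contaminated Regime

*Proof of Theorem 8.* We use self-bounding as in [8]. Write $R=R(T)$, which we may assume is nonnegative, and put $X=\sum_{f\notin u^*}\Delta_fN_f$. Then

$$X\le\mathbb E\sum_t(\mu(u^*)-\mu(I_t))\le R+C.$$

A best fixed set $u$ satisfies $T\sum_{f\in u\setminus u^*}\Delta_f\le T(\mu(u^*)-\mu(u))\le C$. Since $|u^*\setminus u|=|u\setminus u^*|$, Cauchy–Schwarz gives $|u^*\setminus u|\sqrt{TL}\le\sqrt{HC}$. By (2),

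$$R\le3k+47\sqrt{H(R+C)}+47\sqrt{HC}\le3k+\tfrac12R+\tfrac1247^2H+94\sqrt{HC}.$$

Rearranging gives the claim. ∎

## VII. A Polynomial-Time Implementation

An approximate oracle need not be monotone or continuous, so we do not look for a single equilibrium price. We let prices adjust and stop at a random step. In slot $t$ put

$$\bar B=\max_fB_f(1),\qquad h=\frac{1}{t^2(1+\bar B)},\qquad S=\lceil2t^4(1+\bar B)\rceil.$$

> **Algorithm 2: Price adjustment.** Start from $z_1=0\in\mathbb R^n$. For $s=1,\dots,S$:
>
> 1. Let $I^s$ be the oracle's answer to $z_s$.
> 2. Put $d_s(f)=-B_f(z_s(f))$ if $f\in I^s$, and $d_s(f)=1$ otherwise.
> 3. Put $z_{s+1}(f)=\min\{1,z_s(f)+hd_s(f)\}$.
>
> Return $(z_s,I^s)$ for a uniformly random $s\in\{1,\dots,S\}$.

**Theorem 13.** Algorithm 2 samples a balanced lottery. Within PriceBet it makes $O(nt^6)$ oracle calls in slot $t$ in expectation. The expected number of further arithmetic operations is polynomial in $n$ and $t$.

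*Proof.* Fix a channel and omit it. Every opened gambler has $r(1)=1$ and $r(p)\le tp$. So $hB(p)\le htp\bar B\le p$, and the iterates stay in $[0,1]$. Property (B1) is the oracle's guarantee.

Let $a_s$ indicate membership in $I^s$. From $0\le z_{S+1}\le h\sum_sd_s$ we get

$$\sum_sa_sB(z_s)\le\sum_s(1-a_s)\le S.$$

This proves (B2), and also $\sum_sd_s^2\le S(1+\bar B)$.

For (B3), extend $\phi$ by the constant $\phi(1)\le0$ beyond 1, and put $\Phi(z)=\int_0^z\phi$. Truncation at 1 cannot decrease $\Phi$. As $\phi$ is 1-Lipschitz,

$$hd_s\phi(z_s)\le\Phi(z_{s+1})-\Phi(z_s)+h^2d_s^2/2.$$

Summing over $s$ gives

$$\frac1S\sum_sd_s\phi(z_s)\le\frac1{hS}+\frac{h(1+\bar B)}2\le t^{-2}.$$

Since $d_s=(1-a_s)-a_sB(z_s)$, this is (B3).

Every opened gambler has $\varepsilon\le t$, so (1) yields $\mathbb E\bar B\le nt^2$ and $\mathbb ES=O(nt^6)$. Each step involves $O(nt^2)$ gamblers. ∎

## VIII. Conclusion and Future Works

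Jamming some channels need not slow the rejection of inferior clean ones. In the standard model their access counts can be held at the Lai–Robbins level while square-root worst-case regret is retained. For general strategy families and approximation oracles, the logarithmic order survives.

Several questions remain. Our square-root terms carry a factor $\sqrt{\ln T}$ that the lower bounds do not. The constants and the running time are large, and we have not tested the algorithm numerically. Isolation is proved for a fixed jammed set, so a jammer who eventually touches every channel is covered only by Theorems 1 and 8. A guarantee that is local in time as well as in frequency is a natural next goal.
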